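# SEQUENTIAL SAMPLING IN STOCHASTIC RECURSIONS: A SHORT PROOF AND A CORRECTED EFFICIENCY STATEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hashemi, Ghosh, and Pasupathy (2014) study a fixed-step root-finding recursion that samples at each iterate until the estimated variance of the sample mean falls below a target. Their main theorem takes the target proportional to the true squared residual, and asserts almost sure convergence and asymptotic efficiency. We give a short analysis that rests on three textbook facts and uses no limit theorem from sequential estimation. The function is assumed strongly monotone about its root and of linear growth, and the step sizes are those of the original proof. Convergence then needs only bounded variance and minimum sample sizes with summable reciprocals. The efficiency assertion is false as printed, as a linear Gaussian example shows. We prove the corrected assertion that total work times squared residual has bounded expectation. This uses a uniform bound on standardized sixth moments and a growth restriction on the minimum sample size, and the growth restriction cannot simply be dropped.

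## 1 INTRODUCTION AND MOTIVATION

Suppose that the zero $\theta^*$ of $h:\mathbb R^d\to\mathbb R^d$ is sought, and that a simulation returns unbiased observations of $h(\theta)$ at any requested point. With $\tilde h_m(\theta)$ the mean of $m$ observations, a natural method is

$$\theta_{k+1}=\theta_k-\frac1\beta\,\tilde h_{M_k}(\theta_k),\qquad k=1,2,\ldots. \tag{1}$$

Pasupathy et al. (2018) relate the efficiency of such recursions to the growth of prescribed sample sizes. Byrd et al. (2012) obtain a linear rate when the variance of the estimate is a fraction of the squared residual. Hashemi, Ghosh, and Pasupathy (2014), henceforth HGP, let the sample variance decide when to stop. Their target is a prescribed sequence in their Theorem 1, and a multiple of $|h(\theta_k)|^2$ in their main result, Theorem 2. The latter rule is an idealization, since $h(\theta_k)$ is unknown.

The difficulty is that $M_k$ is a stopping time, so the stopped mean is generally biased and its mean squared error has no simple formula. HGP appeal to asymptotic results of Chow and Robbins (1965), Starr (1966), Ghosh and Mukhopadhyay (1979), and Mukhopadhyay and Datta (1996). We know of no other proof of their theorems.

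Related work on trust-region methods either uses a variant of the Ghosh–Mukhopadhyay theorem (Shashaani, Hashemi, and Pasupathy 2016) or relies on Bernstein inequalities (Ha, Shashaani, and Pasupathy 2024; Shashaani, Cartis, and Dzahini 2026). Jastrzębski (2026) shows that, for mutually absolutely continuous noise laws, a terminating test based on the samples alone cannot guarantee a relative error bound. That obstruction does not apply to a target built from the true residual.

### 1.1 Contributions

Throughout, $h$ and the noise satisfy Assumptions 2.1 and 2.2 below, which read HGP's moment conditions uniformly in $\theta$.

(1) We replace the cited asymptotic theory by one elementary lemma, which covers all four sampling rules of HGP and accounts for the bias. Its core is the identity
$$\frac{S_M}{M}=\frac{S_M}{N}+\frac{S_M}{M}\Big(1-\frac MN\Big),$$
where $S_M$ is the stopped sum of the noise and $N$ is the sample size one would use if the variance were known. Wald's identities handle the first term exactly. The second is a product of two small factors.

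(2) We recover HGP's Theorem 1, with efficiency in mean square, and the convergence part of their Theorem 2. Both hold for the larger range $\beta>l_1^2/(2l_0)$, and six moments suffice where HGP require eight.

(3) The efficiency part of their Theorem 2 cannot be proved as printed, because it is false (Proposition 5). It asserts, in effect, that $\Gamma_k\,\mathbb E|h(\theta_k)|^2$ is stochastically bounded, where $\Gamma_k$ is the total work. We prove instead that $\mathbb E[\Gamma_k|h(\theta_k)|^2]$ is bounded, and that residual $\varepsilon$ is reached with expected work $O(\varepsilon^{-2})$. These results use the step-size condition of HGP's proof. They also require the minimum sample size to grow more slowly than the reciprocal of the geometric error bound.

Comparing $M$ with $N$ through maximal inequalities and Wald's identities is classical in sequential estimation; see Ghosh and Mukhopadhyay (1979), Chow and Yu (1981), and Chow and Martinsek (1982). The independence argument for normal data goes back to Robbins (1959), and the contraction step follows Byrd et al. (2012) and HGP. Measuring efficiency by cost times squared error is also standard (Glynn and Whitt 1992). The contribution here is the short uniform estimate, the recursion for work times error, and the counterexample.

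## 2 NOTATION AND BASICS

We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The point $\theta_1$ is fixed, and each iteration uses fresh observations. Expectation given the history up to $\theta_k$ is $\mathbb E_k$. Put
$$z_k=\theta_k-\theta^*,\qquad e_k=\tilde h_{M_k}(\theta_k)-h(\theta_k),\qquad \Gamma_k=M_1+\cdots+M_k .$$
The constant $C$ may change from line to line. It depends only on the fixed data of the problem and the method.

**Assumption 2.1** There are $l_0,l_1>0$ such that $z^Th(\theta)\ge l_0|z|^2$ and $|h(\theta)|\le l_1|z|$ for all $\theta\in\mathbb R^d$, where $z=\theta-\theta^*$.

It follows that $l_0|z|\le|h(\theta)|\le l_1|z|$. Expanding the square gives, for $\tau\ge0$,

$$\Big|z-\frac{h(\theta)}\beta\Big|^2+\frac{\tau|h(\theta)|^2}{\beta^2}\le a(\tau)|z|^2,\qquad a(\tau):=1-\frac{2l_0}\beta+\frac{(1+\tau)l_1^2}{\beta^2}. \tag{2}$$

Here $a(\tau)<1$ exactly when $\beta>(1+\tau)l_1^2/(2l_0)$. Taking $\tau=0$,

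$$|z_{k+1}|\le\sqrt{a(0)}\,|z_k|+|e_k|/\beta . \tag{3}$$

If $\sum_k\mathbb E|e_k|^2<\infty$, then $e_k\to0$ a.s. So (3) gives

$$a(0)<1\ \text{ and }\ \sum\nolimits_k\mathbb E|e_k|^2<\infty\quad\Longrightarrow\quad\theta_k\to\theta^*\ \text{a.s.} \tag{4}$$

**Assumption 2.2** The observations at $\theta$ are $h(\theta)+\xi_i$, where the $\xi_i$ are i.i.d. and centered, with a law that may depend on $\theta$. With $s^2=\mathbb E|\xi_1|^2$, there are constants $\sigma,K$ such that $0<s\le\sigma$ and $\mathbb E|\xi_1|^6\le Ks^6$ for all $\theta$.

This covers HGP's setting of a fixed nonsingular covariance matrix, with their moment bounds taken uniformly in $\theta$. For normal noise the last inequality always holds with $K=15$.

Let $S_m=\xi_1+\cdots+\xi_m$, $\bar\xi_m=S_m/m$, and $\hat\sigma_m^2=(m-1)^{-1}\sum_{i\le m}|\xi_i-\bar\xi_m|^2$. We use the following facts (Chow and Teicher 1997; Serfling 1980).

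* **Doob's inequality.** Being U-statistics, $\bar\xi_m$ and $\hat\sigma_m^2$ are reverse martingales. For a reverse martingale $U_m$, a convex $\phi\ge0$, and $p>1$, one has $\|\sup_{m\ge j}\phi(U_m)\|_p\le\frac p{p-1}\|\phi(U_j)\|_p$.
* **Marcinkiewicz–Zygmund inequality.** For $p\ge2$, the mean of $m$ i.i.d. centered vectors $W_i\in\mathbb R^d$ has $L^p$ norm at most $C_{p,d}\|W_1\|_p/\sqrt m$.
* **Wald's identities.** A stopping time $M$ with $\mathbb EM<\infty$ satisfies $\mathbb ES_M=0$ and $\mathbb E|S_M|^2=s^2\,\mathbb EM$.

For real $n\ge2$, set $B=\sup_{m>n}|\bar\xi_m|$ and $D=\sup_{m>n}|\hat\sigma_m^2-s^2|$. Since $\hat\sigma_m^2=\frac m{m-1}\big(\frac1m\sum_{i\le m}|\xi_i|^2-|\bar\xi_m|^2\big)$, the first two facts give

$$\|B\|_2\le\frac{2\sigma}{\sqrt n},\qquad \|B\|_6\le\frac C{\sqrt n},\qquad \|D\|_3\le\frac{Cs^2}{\sqrt n}. \tag{5}$$

The first of these bounds uses only $s\le\sigma$.

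HGP call (1) *asymptotically efficient* if, for some sequence $\nu_k$,

$$\Gamma_k=O_p(\nu_k)\quad\text{and}\quad\mathbb E|h(\theta_k)|^2=O(\nu_k^{-1}). \tag{6}$$

Their definition displays $\mathbb E[h(\theta_k)]$, but their proofs bound the mean square. Proposition 5 applies to both readings.

## 3 MAIN RESULTS

We begin with prescribed targets. HGP's range $1<\gamma\le1/a(\alpha)$ is contained in the range of part (ii).

**Theorem 1** Let Assumptions 2.1 and 2.2 hold, and let $a(0)<1$. Let $c_k=\alpha\gamma_k$, where $\alpha>0$ and $\{\gamma_k\}$ is positive and summable. Suppose one of the following holds.

(R1) The noise is normal and $M_k=\inf\{m>3:\hat\sigma_m^2/m<c_k\}$.

(R2) $M_k=\inf\{m>\max(2,c_k^{-1/2}+1):\hat\sigma_m^2/m<c_k\}$.

Then:

(i) $\theta_k\to\theta^*$ a.s.

(ii) If $\gamma_k=\gamma^{-k}$ with $\gamma>1$ and $\gamma\,a(0)<1$, then (6) holds with $\nu_k=\gamma^k$.

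The next lemma concerns a single iteration. It serves for both theorems.

**Lemma 3.1** Let the $\xi_i$ be as in Assumption 2.2. Let $n\ge2$ and $c>0$, and let $r:[1,\infty)\to[0,1]$ be continuous and nonincreasing. Define
$$M=\inf\{m>n:\hat\sigma_m^2+r(m)<cm\},\qquad N=\min\{t\in[n,\infty):s^2+r(t)\le ct\}.$$
The following hold with $C=C(d,\sigma,K)$.

(i) $\|M/N-1\|_3\le Cn^{-1/2}$ and $\mathbb EM\le C(n+1/c)$.

(ii) For every $x\in\mathbb R^d$,
$$\|x-\bar\xi_M\|_2\le(|x|^2+c)^{1/2}+C\big(\sqrt c\,n^{-1/4}+n^{-1}\big).$$

(iii) If $\xi_1\sim\mathcal N(0,\Sigma)$ and $n\ge3$, then $\bar\xi_M\sim\mathcal N(0,\Sigma/M)$ given $M$, and $\mathbb E|\bar\xi_M|^2\le\kappa_nc$. The constants $\kappa_n$ are universal and finite, and they decrease to $1$.

*Proof.* (i) The function $g(t)=ct-r(t)$ increases at rate at least $c$. Also $g(N)\ge s^2$, with equality if $N>n$.

Every integer $m>N+D/c$ has $g(m)>s^2+D\ge\hat\sigma_m^2$, so $M\le N+D/c+1$. If $M<N$, then
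$$s^2-D\le\hat\sigma_M^2<g(M)\le s^2-c(N-M).$$
Hence $|M-N|\le D/c+1$. Since $cN\ge s^2$ and $N\ge n$, we get $|M/N-1|\le D/s^2+1/n$. Now use (5) and $N\le n+(\sigma^2+1)/c$.

(ii) By Wald's identities, part (i), and $s^2/N\le c$,
$$\mathbb E|x-S_M/N|^2=|x|^2+\frac{s^2}N\cdot\frac{\mathbb EM}N\le|x|^2+c+Cc\,n^{-1/2}.$$
By Hölder's inequality, (5), and part (i),
$$\|\bar\xi_M-S_M/N\|_2=\|\bar\xi_M(1-M/N)\|_2\le\|B\|_6\,\|1-M/N\|_3\le C/n .$$
The triangle inequality gives the claim.

(iii) The event $\{M=m\}$ depends only on the differences $\xi_i-\xi_j$ with $i,j\le m$. These are uncorrelated with $\bar\xi_m$, hence jointly independent of it. This gives the conditional law, and so
$$\mathbb E|\bar\xi_M|^2=\mathbb E[s^2/M]\le c\,\mathbb E[s^2/\hat\sigma_M^2].$$
In an eigenbasis of $\Sigma$, the ratio $\hat\sigma_m^2/s^2$ is a fixed convex combination of copies of $V_m$, the sample variance of $m$ standard normals. By convexity of $1/v$,
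$$\mathbb E[s^2/\hat\sigma_M^2]\le\kappa_n:=\mathbb E\sup_{m>n}V_m^{-1}.$$
As $3V_4\sim\chi^2_3$, we have $\mathbb EV_4^{-5/4}<\infty$, so $\kappa_3<\infty$ by Doob's inequality. The strong law and dominated convergence give $\kappa_n\downarrow1$. □

*Proof of Theorem 1.* Apply Lemma 3.1 with $r=0$. Under (R1) use part (iii). Under (R2) use part (ii) with $x=0$, noting that $1/n\le\sqrt{c_k}$. In both cases $\mathbb E|e_k|^2\le C\gamma_k$, so (4) proves (i).

For (ii), inequality (3) shows that $y_k=\gamma^{k/2}\|z_k\|_2$ satisfies $y_{k+1}\le\sqrt{\gamma a(0)}\,y_k+C$. Thus $y_k$ is bounded. Lemma 3.1(i) gives $\mathbb EM_k\le C\gamma^k$, and so $\mathbb E\Gamma_k\le C\gamma^k$. □

We turn to the main theorem, in which $\gamma_k$ denotes a minimum sample size. If $h(\theta_k)=0$, the method halts at the root. We then put $M_k=0$, $e_k=0$, and $\theta_{k+1}=\theta_k$, so that event needs no further attention.

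**Theorem 2** Let Assumptions 2.1 and 2.2 hold. Let $\gamma_k>0$ satisfy $\sum_k1/\gamma_k<\infty$, and put $n_k=\max\{3,\gamma_k\}$. Let $\tau>0$ and $c_k=\tau|h(\theta_k)|^2$. Suppose one of the following holds.

(C1) The noise is normal and $M_k=\inf\{m>n_k:\hat\sigma_m^2/m<c_k\}$.

(C2) $M_k=\inf\{m>n_k:\hat\sigma_m^2/m+m^{-(1+\alpha)}<c_k\}$, where $0<\alpha<1$.

Then:

(a) If $a(0)<1$, then $\theta_k\to\theta^*$ a.s. The only moment condition needed here is $s\le\sigma$.

(b) For every $\rho>a(\tau)$, $\mathbb E|h(\theta_k)|^2=O(\rho^k)$.

(c) If $a(\tau)<1$ and $\limsup_k\gamma_k^{1/k}<1/a(\tau)$, then
$$\sup_k\mathbb E\big[\Gamma_k|h(\theta_k)|^2\big]<\infty\qquad\text{and}\qquad\sup_k\mathbb E\big[\Gamma_k|h(\theta_{k+1})|^2\big]<\infty.$$
In particular, $|h(\theta_k)|=O_p(\Gamma_k^{-1/2})$.

HGP write $\alpha$ for $\tau$ in (C1) and $\zeta$ for $\tau$ in (C2). Their statement omits a step-size condition, but their proof needs $a(\tau)<1$; see their (16) and (19). The growth condition in (c) admits every polynomially growing $\gamma_k$.

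*Proof.* (a) The strong law gives $M_k<\infty$. Since $M_k>n_k$, the first bound in (5) gives $\mathbb E|e_k|^2\le4\sigma^2/\gamma_k$. Apply (4).

(b) We claim that there are deterministic $\epsilon_k\to0$ such that, for every $x$ determined by the history,

$$\big(\mathbb E_k|x-e_k|^2\big)^{1/2}\le(|x|^2+c_k)^{1/2}+\epsilon_k\sqrt{c_k}. \tag{7}$$

Note that $n_k\to\infty$. Under (C1), Lemma 3.1(iii) gives (7) with $\epsilon_k=(\kappa_{n_k}-1)^{1/2}$.

Under (C2), take $r(t)=t^{-\alpha}$. Any $m$ that passes the test exceeds $c_k^{-1/(1+\alpha)}$. We may therefore apply Lemma 3.1(ii) with $n=\max\{n_k,c_k^{-1/(1+\alpha)}\}$ without changing $M_k$. Then
$$n^{-1}=n^{-(1+\alpha)/2}\,n^{-(1-\alpha)/2}\le\sqrt{c_k}\,n_k^{-(1-\alpha)/2},$$
and (7) follows.

Now take $x=\beta z_k-h(\theta_k)$, so that $x-e_k=\beta z_{k+1}$. By (7) and (2),

$$\mathbb E_k|z_{k+1}|^2\le a_k|z_k|^2,\qquad a_k:=\Big(\sqrt{a(\tau)}+\epsilon_k\sqrt\tau\,l_1/\beta\Big)^2\to a(\tau). \tag{8}$$

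Iterating proves (b).

(c) By (b) and the growth condition,

$$\sum\nolimits_kn_k\,\mathbb E|z_k|^2<\infty. \tag{9}$$

So $L_k:=1+n_k|z_k|^2$ has bounded expectation. Lemma 3.1(i) with $n=n_k$, together with $c_k\ge\tau l_0^2|z_k|^2$, gives

$$|z_k|^2\,\mathbb E_kM_k\le CL_k. \tag{10}$$

By Cauchy–Schwarz, Wald's second identity, and (7) with $x=0$,
$$\mathbb E_k\big[M_k|e_k|^2\big]\le\big(\mathbb E_k|M_ke_k|^2\;\mathbb E_k|e_k|^2\big)^{1/2}\le C\big(|z_k|^2\,\mathbb E_kM_k\big)^{1/2}\le CL_k .$$
With (3) and (10), this yields $\mathbb E[M_k|z_{k+1}|^2]\le C$.

Put $w_k=\mathbb E[\Gamma_{k-1}|z_k|^2]$, so that $w_1=0$. Since $\Gamma_{k-1}$ is determined by the history, (8) gives
$$w_{k+1}=\mathbb E\big[\Gamma_{k-1}|z_{k+1}|^2\big]+\mathbb E\big[M_k|z_{k+1}|^2\big]\le a_kw_k+C .$$
As $a_k\to a(\tau)<1$, the sequence $w_k$ is bounded. By (10), so is $\mathbb E[\Gamma_k|z_k|^2]\le w_k+C$. Finally, use $|h(\theta_k)|\le l_1|z_k|$. □

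**Remark 1** As printed, HGP's rule (C2) has $\hat\sigma_m$ where their proof uses $\hat\sigma_m^2$. The printed rule is covered too. Replace $\hat\sigma_m^2$ and $s^2$ by $\hat\sigma_m$ and $s$ in the definitions of $M$ and $N$. Since $|\hat\sigma_m-s|\le D/s$ and $cN\ge s$, Lemma 3.1(i) is unchanged. Since $s^2/N\le\sigma c$, Lemma 3.1(ii) holds with $\sigma c$ in place of $c$. Theorem 2 then holds with $a(\sigma\tau)$ in place of $a(\tau)$.

Two corollaries follow. The first is the counterpart of HGP's Corollary 3. The second recovers the balance (6), with $\nu=\varepsilon^{-2}$, when the iterates are indexed by accuracy.

**Corollary 3** Replace Assumption 2.1 by the condition that $h=\nabla f$, where $f$ is twice continuously differentiable and $\lambda I\preceq\nabla^2f\preceq\beta I$ for some $0<\lambda<\beta$. Then Theorem 2 holds with
$$a(\tau)=\max\{(1-t)^2+\tau t^2:\lambda/\beta\le t\le1\},$$
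which is less than $1$ whenever $0\le\tau<1$.

*Proof.* We have $h(\theta)=Az$, where $A=\int_0^1\nabla^2f(\theta^*+tz)\,dt$ is symmetric with spectrum in $[\lambda,\beta]$. This gives $\lambda|z|\le|h(\theta)|\le\beta|z|$, and the inequality in (2) with the new $a(\tau)$. The proof of Theorem 2 uses nothing else about $h$. □

**Corollary 4** Under the hypotheses of Theorem 2(c), let $T_\varepsilon=\min\{k:|h(\theta_k)|\le\varepsilon\}$. Then $\mathbb E\Gamma_{T_\varepsilon-1}\le C\varepsilon^{-2}$ for all $\varepsilon>0$.

*Proof.* Put $u_k=|z_k|^2$, $\delta=\varepsilon^2/l_1^2$, and $I_k=\mathbf 1\{u_k>\delta\}$. Choose $\rho<1$ and $k_0$ such that $a_k\le\rho$ for $k\ge k_0$. For such $k$, Jensen's inequality and (8) give
$$\mathbb E_k\frac1{u_{k+1}+\delta}-\frac1{u_k+\delta}\ge\frac{(1-\rho)u_k}{(\rho u_k+\delta)(u_k+\delta)}\ge\frac{1-\rho}4\cdot\frac{I_k}{u_k}.$$
The expectations of the left side telescope to at most $1/\delta$, and $I_k/u_k\le1/\delta$ for $k<k_0$. Thus $\sum_k\mathbb E[I_k/u_k]\le C/\delta$. By (10), the bound $I_k\le u_k/\delta$, and (9),
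$$\mathbb E\Gamma_{T_\varepsilon-1}\le\sum_k\mathbb E[M_kI_k]\le C\sum_k\mathbb E\Big[\frac{I_k}{u_k}+\frac{n_ku_k}\delta\Big]\le\frac C\delta.\qquad□$$

It remains to show why Theorem 2(c) differs from HGP's statement. The noise acts multiplicatively, so the typical squared residual is much smaller than its mean. The work, however, follows the reciprocal of the typical value. The next result is not used in the proofs above.

**Proposition 5** Let $d=1$, $h(\theta)=\theta$, $\beta=2$, and $\theta_1=1$. Let the noise be standard normal, and use (C1) or (C2).

(i) Let $\gamma_k=k^2$ and let $\tau$ be sufficiently small. Then $\mathbb E\theta_k=2^{1-k}$, while $4^{-k}\Gamma_k\to\infty$ in probability. Hence (6) fails for every $\nu_k$, also when $\mathbb E|h(\theta_k)|^2$ is replaced by $\mathbb E[h(\theta_k)]$ or $\mathbb E|h(\theta_k)|$.

(ii) Let $\gamma_k=5^k$. Then $\Gamma_k\theta_k^2\to\infty$ with positive probability. Hence the growth condition in Theorem 2(c) cannot be dropped.

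*Proof.* Here $a(\tau)=(1+\tau)/4$, and $\theta_k\ne0$ a.s. Put $X_k=2^{k-1}\theta_k$ and $\eta_k=e_k/\theta_k$. Then
$$X_{k+1}=X_k-2^{k-1}e_k=X_k(1-\eta_k).$$
By Lemma 3.1(iii), $X_k$ is a martingale with mean $1$.

(i) By (9), $c_kn_k\to0$ a.s. So the quantity $N_k$ of Lemma 3.1, taken with $n=n_k$, eventually satisfies $c_kN_k=1+r(N_k)$, and this tends to $1$. By Lemma 3.1(i), $M_k\theta_k^2\to1/\tau$ in conditional probability, along almost every history.

By Lemma 3.1(iii), the conditional law of $\eta_k$ therefore tends to $\mathcal N(0,\tau)$, and $\mathbb E_k\eta_k^2\le\kappa_3\tau$. With $G$ standard normal, it follows that
$$b_k:=\mathbb E_k|1-\eta_k|^{1/2}\to b:=\mathbb E|1-\sqrt\tau\,G|^{1/2}\quad\text{a.s.}$$
Uniformly in $t\in\mathbb R$, $|1-t|^{1/2}=1-t/2-t^2/8+O(|t|^3)$. So $b=1-\tau/8+O(\tau^{3/2})<1$ for small $\tau$.

The nonnegative martingale $|X_k|^{1/2}/\prod_{j<k}b_j$ is a.s. bounded, which forces $X_k\to0$ a.s. Consequently
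$$4^{1-k}\Gamma_k\ge M_k\theta_k^2/X_k^2\to\infty\quad\text{in probability}.$$
On the other hand, each of $\mathbb E\theta_k$, $\mathbb E|\theta_k|$, and $\mathbb E\theta_k^2$ is at least $4^{1-k}$. Thus (6) would force $\nu_k=O(4^k)$, and hence $\Gamma_k=O_p(4^k)$, a contradiction.

(ii) By (5), $\sum_k4^k\,\mathbb Ee_k^2<\infty$. So $X_k$ converges a.s. and in $L^2$ to a limit with mean $1$. Where that limit is nonzero, $\Gamma_k\theta_k^2\ge5^k4^{1-k}X_k^2\to\infty$. □

## 4 CONCLUDING REMARKS

The analysis has three steps. A maximal inequality gives consistency. Replacing $M$ by $N$ in the denominator of the stopped mean gives a conditional contraction. A scalar recursion for work times squared error then gives the canonical Monte Carlo rate, under the conditions of Theorem 2(c).

The proof of Theorem 2(a) uses nothing about the rule except $\gamma_k<M_k<\infty$. Under bounded variance and $a(0)<1$, it therefore also gives almost sure convergence for the implementable rule (21) of HGP, provided that rule terminates. We do not prove efficiency for that rule, since (7) relies on the target being the true residual.
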